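# Neighbor-Joining on trees of bounded height: A square-root law for dense taxon sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known obstruction to fast convergence of Neighbor-Joining (NJ) comes from saturated distances on trees of growing diameter. Lacey and Chang asked how NJ and other algorithms perform when taxa are instead added to a tree of bounded height. We answer this question for the two-state symmetric model, with bounds for individual trees that are of the exact order on coalescent trees. On Kingman's coalescent with $n$ taxa and $L\ge n\log^3 n$ sites, NJ misses a fraction of the edges of order $\sqrt{n/L}$, while the best possible method misses a fraction of order $n/L$, each rate holding until the errors disappear. The threshold for recovering the whole tree is $n^3$ sites for NJ and $n^2$ for the best method. Atteson's guarantee asks for at least $n^4$. Thus NJ is far more efficient than its known guarantees indicate, and yet it is polynomially suboptimal on typical trees with no saturation. The same results hold for BIONJ and UNJ.

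*Key words:* phylogeny reconstruction, Neighbor-Joining, sequence lengths, taxon sampling, coalescent

## 1 Introduction

A phylogenetic study often grows by sampling a fixed group of organisms more densely. The root stays where it is, and each new taxon subdivides an existing edge. All distances can then be estimated with small error, but the edges to be resolved become shorter and shorter. The sequence length that a method needs is decided by how well it detects these short edges.

For the Neighbor-Joining (NJ) algorithm of Saitou and Nei [1], the standard guarantee is due to Atteson [2]. NJ returns the true tree if every distance error is less than half the length of the shortest edge. Mihaescu, Levy and Pachter [3], and Dai, Xu and Zhu [4], proved that a given edge is recovered if every error is less than a quarter of its length. On an $n$-taxon tree of bounded diameter, these results ask for order $\ell^{-2}\log n$ sites to recover an edge of length $\ell$. Simulations have found NJ to be accurate on very large trees [5], and explanations have been sought in quartet conditions [3] and in models with independent distance errors [6].

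Lacey and Chang [7] studied NJ on caterpillar trees with edges of fixed length. They showed that the signal-to-noise ratio of a comparison made at the first step tends to zero for sequences of any polynomial length. Their example depends on ever more distant pairs of taxa. They proposed a bounded time since the root as a more natural formulation, and left open the problem of characterizing the performance of NJ and other algorithms in that setting.

In the worst case the problem has a familiar answer. A short edge among long ones requires order $\ell^{-2}$ sites for every method [8, 9, 10]. But most edges of a densely sampled tree lie among other short edges, where these lower bounds do not apply. The guarantees for methods designed to tolerate short edges [11, 12] are also quadratic in $1/\ell$. To our knowledge, neither the requirement of NJ nor its efficiency relative to the best method has been determined for a densely sampled tree.

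We show that under a molecular clock, NJ recovers an edge of length $\ell$ at height $h$ from order $h\ell^{-2}\log n$ sites, whatever mistakes it makes elsewhere. We then remove the logarithm for small clades, prove a converse, and find the corresponding rate for the best method. For Kingman's coalescent the resulting sequence lengths are as follows.

| | All but a vanishing fraction of edges | Whole tree |
|---|---|---|
| Earlier guarantees for NJ [2, 3, 4] | $n^2$ | $n^4$ |
| NJ | $n$ | $\mathbf{n^3}$ |
| Best possible method | $n$ | $\mathbf{n^2}$ |

The bold entries are exact orders, and the others omit logarithmic factors. Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2 Background

We fix the model, the algorithm and the trees to be studied, and then describe the idea behind the analysis.

### 2.1 Distance estimates and the Cavender-Farris model

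Let $T$ be a binary tree with $n$ leaves, positive edge lengths $\ell_e$ and path metric $d$. It may have a root of degree two. A *point* of $T$ is a vertex or an interior point of an edge.

As in [7], we use the Cavender-Farris model. At each of $L$ independent sites, a uniformly distributed binary state flips at the points of a unit-rate Poisson process on $T$. The states at $x$ and $y$ differ with probability
$$p(x,y)=\tfrac12\left(1-e^{-2d(x,y)}\right)\le d(x,y).$$
Let $\hat p(x,y)$ be the proportion of sites at which they differ, and put $\hat d(x,y)=-\frac12\log(1-2\hat p(x,y))$. Undefined estimates may be corrected in any way. We use this notation for all points, although only the leaves are observed.

Each edge induces a split of the leaves, and is *internal* if both sides contain at least two leaves. A method *recovers* the edge if its output has that split, and otherwise *misses* it.

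### 2.2 The Neighbor-Joining algorithm

When $m\ge4$ nodes remain, NJ joins a pair $u,v$ that minimizes
$$D(u,v)=\hat d(u,v)-\frac{r_u+r_v}{m-2},\qquad r_u=\sum_{x\ne u}\hat d(u,x).\tag{1}$$
Ties are broken arbitrarily. The pair is replaced by a node $w$ with
$$\hat d(w,x)=\beta\,\hat d(u,x)+(1-\beta)\,\hat d(v,x)+\beta'.\tag{2}$$
The leaves gathered in any node form one side of a split of the output.

The original algorithm has $\beta=\frac12$ and $\beta'=-\frac12\hat d(u,v)$. We allow $\beta\in[0,1]$ and $\beta'$ to be chosen at each step in any data-dependent way, provided they do not depend on $x$. Every statement about NJ below therefore also covers BIONJ [13] and UNJ [14].

### 2.3 Trees of bounded height

A *clock tree* is a rooted tree whose leaves are equidistant from the root. The *height* of a point is its distance to the leaves below it, and $h_e$ is the height of the upper end of the edge $e$.

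A tree is *$\Gamma$-regular* if its diameter is at most $\Gamma$ and, for each $r\in(0,1]$, some set of at most $\exp(\Gamma r^{-1/2})$ leaves comes within distance $r$ of every leaf. For a clock tree this is a weak restriction on the number of lineages at each height.

In Kingman's coalescent [15], the $n$ taxa start as singleton blocks and each pair of blocks merges at rate 1. Fix $\theta>0$ and $\alpha\in(0,1]$. Let $T_n$ be the clock tree in which a merger at time $t$ is placed at height $\theta t^\alpha$. For $\alpha=1$ this is the standard coalescent. For $\alpha<1$ it is a coalescent with a population that grows toward the present [16]. These trees are obtained by sampling more and more taxa from one infinite tree of finite height.

### 2.4 Method for analyzing a short edge

Fix a point $o$. The length shared by the paths from $o$ to $x$ and to $y$ is the Gromov product
$$K_o(x,y)=\tfrac12\left(d(o,x)+d(o,y)-d(x,y)\right).$$
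Define $\hat K_o$ in the same way from $\hat d$. Adding a constant to all distances from one leaf does not change the choices of NJ. We may therefore study $\hat K_o$ in place of $\hat d$, even though the sequence at $o$ is unobserved. This removes the large part of the error that many distances have in common. (Correlations among distance estimates have previously been used to design algorithms [13, 17].)

The following calculation motivates the results. Consider a clade of three leaves, of height $h$, whose internal edge has length $\ell$. With an outgroup at distance $g$, a four-point comparison has signal of order $\ell$ and noise of order
$$\sqrt{(\ell+hg)/L}.\tag{3}$$
The term $hg$ accounts for sites that change both within the clade and on the way to the outgroup. In a dense tree, an outgroup with $g$ of order $h$ is usually available. NJ in effect uses the average of all remaining nodes as its outgroup, and we will show that its order of joining keeps this average far away.

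### 2.5 Conventions

We write $\lambda=(\log n)/L$. The positive constants $c$ and $C$ may change between occurrences. They depend only on the fixed parameters of the statement, which are among $\Gamma,\delta,\theta,\alpha,\varepsilon$. All statements are for sufficiently large $n$.

## 3 Results

We first give upper and lower bounds for NJ on fixed trees, and then a method against which to compare it. In Section 3.4 we show that these bounds determine the error rates on $T_n$.

### 3.1 Derivation of an upper bound for NJ

For an internal edge $e$ with midpoint $o$, define
$$\kappa_e=\frac1{\ell_e}+\max_{x\ne y}\frac{d(o,x)\,d(o,y)}{\left(\ell_e+K_o(x,y)\right)^2},$$
where the maximum is over pairs of leaves.

**Theorem 1** *Let $T$ have diameter at most $\Gamma$. With probability at least $1-n^{-3}$, NJ recovers every internal edge $e$ for which $L\ge C\kappa_e\log n$. If $T$ is a clock tree, then $\kappa_e\le Ch_e/\ell_e^2$.*

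We always have $\kappa_e\le C/\ell_e^2$, so up to constants this contains the earlier guarantees for bounded diameter. On a clock tree it improves them by the factor $h_e$.

To obtain exact orders we need to replace $n$ by the size of a local clade. Given an edge $e$ of a clock tree, call $h$ *admissible* if
$$\max\left(h_e,\ \frac{\log^2n}{L}\right)\le h\le\Gamma.$$
Let $U=U(e,h)$ be the set of leaves below the point ancestral to $e$ at height $2h$. If the root is lower than $2h$, let $U$ contain all the leaves.

**Theorem 2** *For an edge $e$ of a $\Gamma$-regular clock tree and any admissible $h$,*
$$P(\text{NJ misses }e)\le C|U|^2\exp\left(-cL\ell_e^2/h\right)+Cn^{-3}.$$

### 3.2 Derivation of a lower bound for NJ

A *fork* consists of leaves $a_1,a_2,a_3$ such that $a_1,a_2$ have a common neighbor $v$, and $v,a_3$ have a common neighbor $o$. We call $o$ the *top* of the fork. The fork is *weak at scale $h$* if its leaves are within distance $h$ of $o$ and
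$$d(o,a_3)\ge h/2,\qquad d(o,v)\le\sqrt{h/L}.$$

**Theorem 3** *Let $T$ be $\Gamma$-regular, and let $(\log^2n)/L\le h\le1/\log n$. Suppose that $T$ has two families, each of $k\ge1$ disjoint forks that are weak at scale $h$, and that tops in different families are at distance at least $\delta$. Then NJ fails to recover $T$ with probability at least $c$. Moreover, it misses at least $ck$ splits with probability at least $1-2e^{-ck}-2n^{-3}$.*

No clock is assumed here. The difficulty is that a fork may be reached late in the run, after many errors, when the weights on the other leaves depend on all the data. We construct an event of constant probability on which the fork is misread under every distant weighting at once.

### 3.3 Reconstruction with nearest outgroups

The *nearest-outgroup method* follows the short-quartet principle of Erdős *et al.* [18]. Divide the sites into two halves, giving estimates $\hat d_1$ and $\hat d_2$. Resolve each triple of leaves as follows.

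1. Let $a$ be the member with the smallest label, and let $\Delta$ be the largest $\hat d_1$-distance within the triple.
2. Among the leaves $y$ with $\hat d_1(a,y)>2\Delta+(\log^2n)/L$, choose as outgroup one that minimizes $\hat d_1(a,y)$.
3. Choose the resolution $a_1a_2|a_3$ that minimizes $\hat d_2(a_1,a_2)+\hat d_2(a_3,y)$. If there is no outgroup, minimize $\hat d_2(a_1,a_2)$.

Accept a set $A$ if every triple with $a_1,a_2\in A$ and $a_3\notin A$ is resolved as $a_1a_2|a_3$. This is the usual strong-cluster construction [19]. Accepted sets are nested or disjoint, since otherwise some triple would have two resolutions. There are thus fewer than $2n$ nonempty ones, and they can be found in polynomial time by adding one leaf at a time. The output is any binary tree that has them all as clades.

Given $e$ and $h$, let $g$ be the height of the lowest vertex ancestral to $e$ that lies above height $8h$. If there is none, put $g=8h$.

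**Theorem 4** *For an edge $e$ of a clock tree with diameter in $[1/\Gamma,\Gamma]$ and any admissible $h$, the nearest-outgroup method misses $e$ with probability at most*
$$C|U|^3\left[\exp(-cL\ell_e)+\exp\left(-\frac{cL\ell_e^2}{hg}\right)\right]+Cn^{-3}.$$

### 3.4 Relationship between NJ and the best possible method

We now take the tree to be $T_n$, so that probabilities refer to both the tree and the sequences. For $L=L_n$, put
$$\mathcal A_n=n\sqrt{\frac{n^\alpha}{L}},\qquad \mathcal B_n=n\left(\frac{n^\alpha}{L}+\frac1{\sqrt L}\right).$$

**Theorem 5** *Suppose that $L\ge n^\alpha\log^3n$. For every $\varepsilon>0$ there are constants $c,C$ such that each of the following holds with probability at least $1-\varepsilon$.*

*(i) NJ misses at most $C\mathcal A_n$ splits. If $\mathcal A_n\to\infty$, it misses at least $c\mathcal A_n$.*

*(ii) The nearest-outgroup method misses at most $C\mathcal B_n$ splits. If $\mathcal B_n\to\infty$, any given method misses at least $c\mathcal B_n$, even if it uses the full alignment and knows $\theta$ and $\alpha$.*

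For $\alpha=1$ and $L=o(n^2)$, the two fractions of missed splits have orders $\sqrt{n/L}$ and $n/L$. This is the square-root law.

**Corollary 6** *Let $L=L_n$ be arbitrary.*

*(i) The probability that NJ recovers $T_n$ tends to 1 if $L/n^{2+\alpha}\to\infty$, and to 0 if $L/n^{2+\alpha}\to0$.*

*(ii) The probability that the nearest-outgroup method recovers $T_n$ tends to 1 if $L/n^2\to\infty$. For every method it tends to 0 if $L/n^2\to0$.*

*(iii) If $L\ge n^\alpha\log^3n$, the fraction of splits missed by NJ tends to 0 in probability. If $L=O(n^\alpha)$, no method has this property.*

By Lemma 13 below, the shortest edge of $T_n$ has length of order at most $n^{-1-\alpha}$. Atteson's bound therefore asks for at least order $n^{2+2\alpha}$ sites. For every $\alpha$, the true requirement of NJ is the geometric mean of this quantity and the optimal $n^2$.

## 4 Discussion

Bounding the height removes the exponential requirement studied in [7]. For the purpose of recovering most of the tree, NJ becomes optimal up to a logarithmic factor, which is consistent with its good record in simulations. For the purpose of recovering the whole tree, it needs more sites than necessary by a factor of $n^\alpha$. This loss occurs on typical trees, with no undefined distances, and for every fixed mutation rate $\theta$.

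The loss comes from the selection criterion. Theorem 3 allows arbitrary weights in (2), so no choice of those weights can remove it. Bryant [20] showed that (1) is essentially the only consistent criterion that is linear in the distances and symmetric in the taxa. Distances themselves carry enough information, since the nearest-outgroup method attains the optimal rate from two distance matrices. This suggests re-examining the short edges of a large NJ tree with nearby taxa as outgroups.

We have treated only the two-state model and have not optimized constants. The nearest-outgroup method uses the clock and is intended as a benchmark. Theorem 1 needs no clock, but we do not claim that it is sharp for every edge. For example, it gives no improvement at the center of a caterpillar with equal edges and diameter 1.

## A Proofs for the Upper and Lower Bounds

The standard results that we use are collected in Section A.1. When a base point $o$ has been fixed, we drop it from the notation. Let $I_x(s)$ indicate that $x$ and $o$ differ at site $s$, and let $\langle\cdot\rangle$ denote the average over sites. Put
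$$\hat V(x,y)=\langle I_xI_y\rangle-\langle I_x\rangle\langle I_y\rangle,\qquad V(x,y)=\operatorname{Cov}(I_x(1),I_y(1)).$$
Since $E[(1-2I_x)(1-2I_y)]=e^{-2d(x,y)}$, we have $V=\frac14e^{-2d(x,y)}(1-e^{-4K})$. On a tree of diameter at most $\Gamma$, this gives
$$e^{-6\Gamma}K(x,y)\le V(x,y)\le K(x,y).\tag{A.1}$$

Theorem 1 rests on Lemmas 7, 8 and 9. The first is the edge-radius theorem of [3, Theorem 25], specialized to a reference tree with a single internal edge. We include a proof that covers the general reduction (2).

**Lemma 7** *Let $A|B$ be a split of the leaves, and let $\rho\ge0$. Suppose that $\hat d(x,y)=f(x)+f(y)-2H(x,y)$ for $x\ne y$, where $|H|\le\rho$ across the split and $H>3\rho$ within each side. Then the output of NJ has the split $A|B$.*

**Proof of Lemma 7** The hypothesis is preserved when (2) is applied to two nodes on the same side. It suffices to show that NJ joins such a pair whenever the two sides contain $p$ and $q$ nodes, with $2\le p\le q$.

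Let $m=p+q$. Substitution in (1) shows that NJ maximizes
$$S(u,v)=(m-4)H(u,v)-\sum_{x\ne u,v}\left(H(u,x)+H(v,x)\right).$$
For a pair across the split, each summand exceeds $2\rho$, so $S(u,v)<-m\rho$.

Let $H_1$ be the average of $H$ within the smaller side, and $H_2$ its average across the split. The average of $S$ over pairs in the smaller side is
$$(q-p)H_1-2qH_2\ge(q-3p)\rho\ge-m\rho.$$
Hence no pair across the split is a maximizer. □

**Lemma 8** *Let $T$ have diameter at most $\Gamma$.*

*(i) For any points $o,x,y$ and any $u\ge1$, with probability at least $1-6e^{-u}$,*
$$|\hat V(x,y)-V(x,y)|\le C\left(\sqrt{\frac{u\,(K(x,y)+d(o,x)d(o,y))}{L}}+\frac uL\right).\tag{A.2}$$

*(ii) Let $\mathcal G$ be the event that, whenever $o,x,y$ are vertices or midpoints of edges, (A.2) holds with $u=7\log n$ and*
$$|\hat p(x,y)-p(x,y)|\le C\left(\sqrt{\lambda d(x,y)}+\lambda\right).\tag{A.3}$$
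*Then $P(\mathcal G)\ge1-n^{-3}$.*

*(iii) If $\lambda\le c$, then on $\mathcal G$ the bound (A.3) also holds for $|\hat d-d|$, and for all these points*
$$\hat K(x,y)=w\,\hat V(x,y)\quad\text{for some }w=w(o,x,y)\in[1,W],\qquad W=4e^{4\Gamma}.\tag{A.4}$$

**Proof of Lemma 8** Write $p_x=p(o,x)$. Then
$$\hat V=\langle(I_x-p_x)(I_y-p_y)\rangle-\langle I_x-p_x\rangle\langle I_y-p_y\rangle.$$
The identity $(I-p)^2=(1-2p)(I-p)+p(1-p)$ gives
$$E\left[(I_x-p_x)^2(I_y-p_y)^2\right]\le V+p_xp_y\le K+d(o,x)d(o,y).$$
Apply Bernstein's inequality to each of the three averages. For $u\le L$ the product of the last two is at most $Cu/L$ in absolute value, and for $u>L$ the claim is trivial. This proves (i). Bernstein's inequality and a union bound over at most $(4n)^3$ triples give (ii).

For (iii), put $q_{xy}=1-2\hat p(x,y)$. By (A.3), $q_{xy}\in[\frac12e^{-2\Gamma},1]$, and the logarithm is Lipschitz on this interval. Moreover,
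$$4\hat K=\log q_{xy}-\log(q_{ox}q_{oy}),\qquad 4\hat V=q_{xy}-q_{ox}q_{oy}.$$
The mean value theorem gives (A.4). □

**Lemma 9** *There is $c_0>0$ with the following property. Suppose that $\lambda\le c$ and that $\mathcal G$ occurs. Take $o$ to be the midpoint of an internal edge $e$. Then NJ recovers $e$ if*
$$|\hat V(x,y)-V(x,y)|\le c_0\left(\ell_e+K(x,y)\right)\quad\text{for all leaves }x\ne y.\tag{A.5}$$

**Proof of Lemma 9** Across the split we have $K=V=0$, so $|\hat K|\le Wc_0\ell_e$ by (A.4). Within a side we have $K\ge\ell_e/2$. For small $c_0$, (A.1) and (A.4) then give
$$\hat K\ge\hat V\ge\left(e^{-6\Gamma}-3c_0\right)\ell_e/2>3Wc_0\ell_e.$$
Apply Lemma 7 with $f(x)=\hat d(o,x)$ and $H=\hat K$. □

**Proof of Theorem 1** Suppose that $\lambda\kappa_e$ is at most a small constant. Then $\lambda$ is small too, since $\kappa_e\ge1/\Gamma$. On $\mathcal G$, the definition of $\kappa_e$ turns (A.2) into
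$$|\hat V-V|\le C\left(\sqrt{\lambda\kappa_e}+\lambda\kappa_e\right)(\ell_e+K),$$
and Lemma 9 applies.

In a clock tree, consider the point at which the paths from $o$ to $x$ and to $y$ separate. Its height is at most $h_e+K$, and at least one of the paths descends from it. Hence
$$d(o,x)\,d(o,y)\le\Gamma\left(h_e+2K(x,y)\right).\tag{A.6}$$
Since $\ell_e\le h_e$, it follows that $\kappa_e\le Ch_e/\ell_e^2$. □

Theorems 2 and 3 both need the next lemma, which is an instance of the standard chaining argument [21].

**Lemma 10** *Let $Y$ be a set of leaves of a $\Gamma$-regular tree, and let $Lh\ge\log^2n$. Suppose that $X_y=\sum_{s=1}^LX_y(s)$, where the vectors $(X_y(s))_{y\in Y}$ are independent and centered, with entries bounded by 2 in absolute value. Suppose also that*
$$\operatorname{Var}X_y\le BLh,\qquad \operatorname{Var}(X_y-X_z)\le BLh\left(d(y,z)+\frac1{\log n}\right).$$
*Then for $1\le u\le6\log n$, and with $C=C(\Gamma,B)$,*
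$$P\left(\max_{y\in Y}|X_y|>C\sqrt{Lhu}\right)\le e^{-u}.$$

**Proof of Lemma 10** Let $J$ be the least integer with $16^{-J}\le1/\log n$, so that $4^J\le4\sqrt{\log n}$. By regularity, for $0\le j\le J$ there is a map $\pi_j:Y\to Y$ that takes at most $\exp(\Gamma4^j)$ values and satisfies $d(y,\pi_jy)\le2\cdot16^{-j}$. Write
$$X_y=X_{\pi_0y}+\sum_{j=1}^J\left(X_{\pi_jy}-X_{\pi_{j-1}y}\right)+\left(X_y-X_{\pi_Jy}\right).$$

As $y$ varies, level $j\le J$ contributes at most $\exp(2\Gamma4^j)$ different terms, each of variance at most $CLh16^{-j}$. Apply Bernstein's inequality to these with parameter $u_j=(2\Gamma+3)4^j+u$. There are at most $n$ final terms, each of variance at most $CLh/\log n$, and for these we use the parameter $u+2\log n$.

The failure probabilities sum to less than $e^{-u}$. Outside the failure event,
$$|X_y|\le C\sum_{j=0}^J\left(4^{-j}\sqrt{Lhu_j}+u_j\right)+C\left(\sqrt{Lh}+\log n\right)\le C\sqrt{Lhu}+C\sqrt u\log n.$$
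Here we used $(J+1)\sqrt u\le C\log n$. Finally, $\log n\le\sqrt{Lh}$. □

**Proof of Theorem 2** We may assume that $e$ is internal. Admissibility gives $\lambda\le h/\log n\le\Gamma/\log n$. We verify (A.5).

If $x,y\notin U$, then $K(x,y)\ge h$. On $\mathcal G$, (A.2) and (A.6) give
$$|\hat V-V|\le C\left(\sqrt{\lambda K}+\lambda\right)\le c_0K.$$

Now fix $x\in U$, so that $p_x=p(o,x)\le4h$. Put $X_y(s)=(I_x(s)-p_x)I_y(s)-V(x,y)$. Then $\operatorname{Var}X_y\le4Lh$ and
$$|\hat V(x,y)-V(x,y)|\le|X_y|/L+|\langle I_x\rangle-p_x|.$$
For $y,z\notin U$, the path from $y$ to $z$ shares no segment with the path from $o$ to $x$. Hence $(I_y-I_z)^2$ is independent of $I_x$, and $\operatorname{Var}(X_y-X_z)\le4Lh\,d(y,z)$.

Apply Lemma 10 to the leaves outside $U$. Apply Bernstein's inequality to $\langle I_x\rangle$ and to each $X_y$ with $y\in U$. For $1\le u\le6\log n$, a union bound shows that with probability at least $1-C|U|^2e^{-u}$,
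$$|\hat V(x,y)-V(x,y)|\le C\sqrt{hu/L}\quad\text{for all }x\in U\text{ and all }y.$$
Choose $u=\min(6\log n,\ cL\ell_e^2/h)$, with $c$ so small that the right side is at most $c_0\ell_e$. If this $u$ is less than 1, the theorem is trivial. Otherwise Lemma 9 completes the proof. □

For Theorem 3 we need a deterministic fact about the order in which NJ works. Given a fork and a leaf $y$ outside it, put
$$F(y)=\hat d(a_1,a_2)+\hat d(a_3,y)-\hat d(a_1,a_3)-\hat d(a_2,y).$$
Call the fork *misleading* if $\int F\,d\nu>0$ for every probability measure $\nu$ on the leaves outside it that satisfies $\int d(o,y)\,\nu(dy)\ge\delta/3$.

**Lemma 11** *In the setting of Theorem 3, suppose that $\mathcal G$ occurs. Let $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$ be misleading forks from different families. Then NJ misses at least one of the splits defined by $\{a_1,a_2\}$, $\{a_1,a_2,a_3\}$, $\{b_1,b_2\}$ and $\{b_1,b_2,b_3\}$.*

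**Proof of Lemma 11** Suppose that all four splits are recovered. Consider the first step at which one of the six leaves is joined, and assume by symmetry that it is one of the $a_i$. The new node contains at most two of the six leaves. Its split is compatible with that of $\{a_1,a_2,a_3\}$, so the node is a subset of this triple. Compatibility with $\{a_1,a_2\}$ then shows that the joined pair is $a_1,a_2$.

Let $m$ be the number of nodes just before this step. By induction on (2), each node $w$ has a probability measure $\mu_w$ on its leaves and a number $f_w$ such that
$$\hat d(x,w)=\int\hat d(x,y)\,\mu_w(dy)+f_w$$
for every leaf $x$ not yet joined. If $w$ is itself such a leaf, then $\mu_w$ is a point mass and $f_w=0$. Let $\nu$ be the average of $\mu_w$ over the nodes other than $a_1,a_2,a_3$. From (1),
$$(m-3)\int F\,d\nu=(m-2)\left(D(a_1,a_2)-D(a_1,a_3)\right)\le0.\tag{A.7}$$

Let $o$ and $o'$ be the two tops, and put $\Sigma(z)=\sum_w\int d(z,y)\,\mu_w(dy)$, summing over all $m$ nodes. Let $\rho=h+\max|\hat d-d|$, with the maximum over pairs of leaves. By Lemma 8, $\rho\to0$. The inequality $D(a_1,a_2)\le D(b_1,b_2)$ gives
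$$2\Sigma(o')-2\Sigma(o)-4m\rho\le r_{b_1}+r_{b_2}-r_{a_1}-r_{a_2}\le m\,\hat d(b_1,b_2)\le2m\rho.$$
The triangle inequality gives $\Sigma(o)+\Sigma(o')\ge m\delta$. Therefore $\Sigma(o)\ge m(\delta-3\rho)/2$, and
$$\int d(o,y)\,\nu(dy)\ge\frac{\Sigma(o)-3h}{m}\ge\frac\delta3.$$
Since the fork is misleading, this contradicts (A.7). □

**Proof of Theorem 3** We may assume that $\delta\le1$. Put $\eta=\sqrt{h/L}$. The hypotheses on $h$ give
$$\lambda\le\eta,\qquad h\sqrt\lambda\le\eta,\qquad\eta\le h/\log n.\tag{A.8}$$

Let $T'$ be obtained by cutting all $2k$ forks back to their tops. For a leaf $y$ in one of these forks, let $\bar y$ be the top of that fork. For other leaves put $\bar y=y$. Let $\mathcal F$ be generated by the sequences on $T'$. Let $\mathcal G'\supseteq\mathcal G$ be the event, belonging to $\mathcal F$, that the inequalities defining $\mathcal G$ hold for the points in $T'$. The mutations in different forks are independent of each other and of $\mathcal F$.

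*Step 1: a vector correlated with every distant leaf.* Fix a fork and take its top $o$ as base point. Below, $y$ ranges over the leaves outside this fork. Call $y$ *far* if $d(o,y)\ge\delta/6$.

By regularity, some set $Z$ of at most $C$ leaves comes within $\delta/24$ of every leaf. Define
$$\Phi(s)=\frac1{|Z|}\sum_{z\in Z}I_{\bar z}(s),\qquad\psi(y)=\frac1{|Z|}\sum_{z\in Z}\hat V(\bar z,\bar y).$$
If $y$ is far, then some $z\in Z$ satisfies
$$K(\bar z,\bar y)\ge d(o,\bar y)-d(\bar y,\bar z)\ge\delta/6-h-\delta/24\ge\delta/12.$$
By (A.1) and (A.2), on $\mathcal G'$ we have
$$\psi(y)\ge-C\sqrt\lambda\ \text{ for all }y,\qquad\psi(y)\ge c_1>0\ \text{ for far }y.\tag{A.9}$$

*Step 2: an event of constant probability.* Let $\gamma$ be a large constant, to be chosen in Step 4. Let $\mathcal E$ be the event that for all $y$,
$$|\hat V(a_2,\bar y)|\le C_1\eta,\qquad|\hat V(a_3,\bar y)+\gamma\eta\,\psi(y)|\le C_1\eta.\tag{A.10}$$
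We claim that $C_1$ can be chosen, independently of $\gamma$, so that
$$P(\mathcal E\mid\mathcal F)\ge p_0:=\tfrac14e^{-8\gamma^2}\quad\text{on }\mathcal G'.\tag{A.11}$$

Condition on $\mathcal F$. The variables $I_{a_3}(s)$ are independent with mean $p=p(o,a_3)\in[h/4,h]$. Let $Q$ be the law under which they are independent with means $p-\gamma\eta\Phi(s)$, and the other mutations are unchanged. These means lie in $[0,p]$ by (A.8).

For $i=2,3$ we have
$$L\hat V(a_i,\bar y)=\sum_sI_{a_i}(s)\left(I_{\bar y}(s)-\langle I_{\bar y}\rangle\right).$$
Under $Q$, this sum has mean 0 for $i=2$ and mean $-L\gamma\eta\psi(y)$ for $i=3$. Its variance is at most $Lh$. By (A.3), the difference of the sums for $y$ and $z$ has variance at most
$$Lh\,\hat p(\bar y,\bar z)\le CLh\,(d(y,z)+\lambda).$$
Lemma 10 with $u=2$ now provides $C_1$ such that $Q(\mathcal E)\ge1-2e^{-2}\ge\frac12$.

The likelihood ratio of $Q$ has second moment
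$$\prod_s\left(1+\frac{\gamma^2\eta^2\Phi(s)^2}{p(1-p)}\right)\le e^{8\gamma^2}.$$
The Cauchy-Schwarz inequality gives $Q(\mathcal E)^2\le e^{8\gamma^2}P(\mathcal E\mid\mathcal F)$, which proves (A.11).

*Step 3: restoring the other forks.* Put $f=I_y-I_{\bar y}$. This vector is independent of $I_{a_i}$, and
$$\hat V(a_i,y)-\hat V(a_i,\bar y)=\left\langle(I_{a_i}-p(o,a_i))(f-\langle f\rangle)\right\rangle.$$
On $\mathcal G$ we have $\langle f^2\rangle=\hat p(y,\bar y)\le Ch$. Given any such $f$, Bernstein's inequality bounds the difference in absolute value by $C(h\sqrt\lambda+\lambda)\le C\eta$, except with probability $2n^{-6}$. Hence there is an event $\mathcal G''\subseteq\mathcal G$, of probability at least $1-2n^{-3}$, on which this bound holds for all $2k$ forks, all $y$ and $i=2,3$.

*Step 4: the fork is misleading on $\mathcal E\cap\mathcal G''$.* By (A.1), (A.2) and (A.8), both $|\hat V(a_1,a_2)|$ and $|\hat V(a_1,a_3)|$ are at most $C\eta$. For large $n$ we have $\gamma\sqrt\lambda\le1$. Then (A.9), (A.10) and Step 3 give
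$$|\hat V(a_2,y)|\le C\eta,\qquad\hat V(a_3,y)\le\left(C-c_1\gamma\mathbf 1\{y\text{ far}\}\right)\eta,$$
where $C$ does not depend on $\gamma$. By (A.4),
$$F(y)=2\left[\hat K(a_1,a_3)-\hat K(a_1,a_2)+\hat K(a_2,y)-\hat K(a_3,y)\right]\ge\left(2c_1\gamma\mathbf 1\{y\text{ far}\}-C_2\right)\eta,$$
where $C_2$ does not depend on $\gamma$ either.

A probability measure with $\int d(o,y)\,\nu(dy)\ge\delta/3$ gives mass at least $\delta/(6\Gamma)$ to the far leaves. The fork is therefore misleading if we choose $\gamma>3\Gamma C_2/(c_1\delta)$.

*Step 5: counting.* Given $\mathcal F$, the events $\mathcal E$ for the $2k$ forks are independent. On $\mathcal G''$, Lemma 11 shows that in at least one family, every fork for which $\mathcal E$ occurs loses one of its two splits.

By (A.11) and the binomial tail bound, the probability that $\mathcal G'$ occurs and some family has fewer than $p_0k/2$ such forks is at most $2e^{-p_0k/8}$. This proves the second assertion. Using one fork from each family shows that NJ fails with probability at least $p_0^2-3n^{-3}$, which proves the first. □

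**Proof of Theorem 4** We work on the event that $\mathcal G$ holds for both halves of the sites. Put $\lambda'=(\log^2n)/L\le h$. By Lemma 8,
$$|\hat d_1-d|\le(d+\lambda')/10.\tag{A.12}$$
Condition on the first half, which fixes all the outgroups.

Let $A$ be the clade below $e$, and take $a_1,a_2\in A$ and $a_3\notin A$. Let the base point $o$ be their most recent common ancestor, and let $t\ge h_e$ be its height. Then
$$t\ge\ell':=K(a_1,a_2)\ge\ell_e+t-h_e.$$
By (A.12), the threshold $2\Delta+\lambda'$ lies between $3.6t+0.8\lambda'$ and $4.4t+1.2\lambda'$. A leaf $y$ below $o$ has $\hat d_1(a,y)\le2.2t+0.1\lambda'$, so it cannot be the outgroup.

Suppose that there is an outgroup $y$. Then $K$ vanishes on five of the six pairs from $\{a_1,a_2,a_3,y\}$. By (A.1) and (A.4), the triple is correctly resolved if all six second-half errors $|\hat V-V|$ are at most $c\ell'$. Each product of distances in (A.2) is at most $t\,d(o,y)$. The probability of an error is therefore at most
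$$C\exp(-cL\ell')+C\exp\left(-\frac{cL\ell'^2}{t\,d(o,y)}\right).\tag{A.13}$$

Suppose that there is no outgroup. For $i=1,2$, the second-half difference $\hat p(a_i,a_3)-\hat p(a_1,a_2)$ has mean at least $c\ell'$ and variance at most $2t$ per site. By Bernstein's inequality, the probability of an error is at most
$$C\exp(-cL\ell'^2/t).\tag{A.14}$$
Since (A.13) implies a bound of this form, (A.14) holds in both cases.

If $t\ge2h$, then $\ell'\ge t/2$, and (A.14) is at most $C\exp(-c\log^2n)$. These triples contribute at most $n^{-3}$ in total.

If $t<2h$, the triple lies in $U$, and there are at most $|U|^3$ such triples. If no ancestral vertex lies above height $8h$, then $g=8h\ge1/(2\Gamma)$ and (A.14) gives the required bound. Otherwise some leaf $y'$ has $d(a,y')=2g$. By (A.12),
$$2\Delta+\lambda'\le10h<\hat d_1(a,y')\le2.2g+0.1h.$$
An outgroup $y$ therefore exists, and (A.12) gives $d(o,y)\le d(a,y)\le3g$. Now (A.13) gives the required bound. □

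Theorem 5 requires three lemmas about the coalescent. Let $N(t)$ be the number of blocks at time $t$. For $2\le k\le n-1$, let $t_k$ be the time at which $N$ reaches $k$. Let $A_k$ be the block formed at that time, $e_k$ the edge above it, and $\xi$ the time from $t_k$ until $A_k$ next merges. Put
$$\tau=t_k+1/k,\qquad\sigma=|A_k|+n\tau,\qquad\tau'=2\cdot8^{1/\alpha}\tau.$$
The time $t_k$ is a sum of independent exponential variables with total mean at most $2/k$. The block $A_k$ is the union of a uniformly chosen pair among $k+1$ blocks. Hence
$$E\tau^2\le C/k^2,\qquad E\sigma\le5n/k.\tag{A.15}$$

Let $U'$ be the block containing $A_k$ at time $\tau'$. Let $t^+$ be the time of its next merger, with $t^+=\tau'$ if it is the only block, and put $R=t^+/\tau\ge1$. Write $E_k$ for expectation given the history up to $t_k$.

**Lemma 12** *Let $\varphi\ge0$ be a function that is determined by the history up to $t_k$ and vanishes outside $[0,\tau]$. Then*
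$$E_k\varphi(\xi)\le k\int\varphi,\qquad E_k\left[|U'|\varphi(\xi)\right]\le Ck\sigma\int\varphi,\qquad E_k\left[R\varphi(\xi)\right]\le Ck\int\varphi.$$

**Proof of Lemma 12** The block $A_k$ merges at rate at most $k$, which gives the first bound.

For a leaf $y\notin A_k$, let $\xi_y\ge\xi$ be the time from $t_k$ until $y$ and $A_k$ share a block. This time is exponential with rate 1, so $E_k[\varphi(\xi);\xi_y=\xi]\le\int\varphi$. By the strong Markov property,
$$E_k[\varphi(\xi);\ \xi<\xi_y\le\tau']\le\tau'E_k\varphi(\xi).$$
Summing over the leaves gives $E_k[|U'|\varphi(\xi)]\le(k|A_k|+n+nk\tau')\int\varphi$. The second bound follows because $k\tau\ge1$.

For the third bound, let $w_j$ be the mean time until a given block among $j\ge2$ merges. Then $w_2=1$ and $w_j=\binom j2^{-1}+(1-2/j)w_{j-1}$, so $w_j=2/j$. While $N\ge2$, the process $1/N$ has drift $\binom N2\left(\frac1{N-1}-\frac1N\right)=\frac12$. On $\{\xi\le\tau\}$ we have $t_k+\xi\le\tau'$. On this event, the mean of $t^+$ given the history up to $t_k+\xi$ is therefore at most
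$$2\tau'+2/N(t_k+\xi).$$
The rate at which $A_k$ merges equals the number of blocks that remain after that merger. Thus
$$E_k\left[\frac{\varphi(\xi)}{N(t_k+\xi)}\right]=\int\varphi(x)\,P_k(\xi>x)\,dx\le\int\varphi.$$
Hence $E_k[t^+\varphi(\xi)]\le(2k\tau'+2)\int\varphi\le Ck\tau\int\varphi$. □

For the lower bounds, put $t_0=1/(4n)$ and $h_0=\theta t_0^\alpha$. Let $\zeta=\zeta_n$ satisfy $\zeta\to0$ and $n\zeta\to\infty$. Call a three-leaf clade a *quick fork* if its two mergers occur in $[t_0/2,t_0]$ and are less than $\zeta t_0$ apart. Both of its vertices then have heights in $[h_0/2,h_0]$, and its internal edge has length
$$\ell\le\theta\alpha(t_0/2)^{\alpha-1}\zeta t_0\le2h_0\zeta.\tag{A.16}$$

**Lemma 13** *For every $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$, each of the two clades below the root of $T_n$ contains at least $cn\zeta$ quick forks.*

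**Proof of Lemma 13** We first establish a series of counts, each of which holds with probability tending to 1.

The number of mergers by time $t_0$ is dominated by a Poisson variable of mean $n/8$, and so is at most $n/4$. Thus at least $n/2$ singletons remain throughout $[0,t_0]$. Two-leaf blocks are then formed at rate at least $n^2/9$. By Property 2 of Section A.1, at least $n/300$ of them are formed during $[t_0/2,3t_0/4]$. Each merges within time $\zeta t_0$ of its formation with probability at most $\zeta$. By Markov's inequality, at least $n/400$ of them survive that long.

During this period of survival, each such block meets singletons at rate at least $n/2$. The integrated rate at which quick forks are formed is therefore at least
$$\frac n2\cdot\frac n{400}\cdot\zeta t_0=\frac{n\zeta}{3200}.$$
By Property 2 there are at least $k_0=\lfloor n\zeta/6400\rfloor$ quick forks. Mark the first $k_0$ as they are formed. The expected number of mergers before $t_0$ between two blocks that contain marked forks is at most $k_0^2t_0=o(k_0)$. So at time $t_0$, the number $j$ of blocks that contain a quick fork is at least $k_0/2$.

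By Property 3, the root split of the blocks present at $t_0$ can be generated as follows. Choose $q$ uniformly in $[0,1]$, put each block on the first side independently with probability $q$, and condition on both sides being nonempty. The conditioning event has probability at least $1/3$. Without conditioning, the number of our $j$ blocks on the first side is uniform on $\{0,\dots,j\}$. The probability that one side receives fewer than $\varepsilon j/12$ of them is thus at most $\varepsilon/2+6/(j+1)$. □

The last lemma uses Hellinger distance, as in [8, 9, 10].

**Lemma 14** *Suppose also that $L\to\infty$ and $2h_0\zeta\le\max(1/L,\ h_0/\sqrt L)$. For every $\varepsilon>0$ there is $c>0$ such that any method misses at least $cn\zeta$ splits with probability at least $1-\varepsilon$.*

**Proof of Lemma 14** Give the method the whole tree $T_n$, except for which of the three leaves in each quick fork is $a_3$. Give it also the sequences at the tops of these forks and at all points outside them. By exchangeability, the missing choices are independent and uniform. The patterns of differences between the leaves of a fork and its top are independent across forks.

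For one fork, let $P_1,P_2,P_3$ be the three possible laws on $\{0,1\}^3$ of the pattern at a site. Each is within total variation distance $3\ell$ of the law for a three-leaf star of the same height. The patterns $000$ and $111$ have the same probability under all three laws. Every other pattern has probability at least $ch_0^2$, because the pendant edges have lengths in $[h_0/2,h_0]$. By (A.16),
$$\sum_\omega\left(\sqrt{P_1(\omega)}-\sqrt{P_2(\omega)}\right)^2\le C\min\left(\ell,\ \frac{\ell^2}{h_0^2}\right)\le\frac CL.$$
For the laws of $L$ sites, the Cauchy-Schwarz inequality gives
$$\sum\min\left(P_1^{\otimes L},P_2^{\otimes L}\right)\ge\frac12\left(\sum_\omega\sqrt{P_1(\omega)P_2(\omega)}\right)^{2L}\ge c.$$
The Bayes rule for this fork therefore errs with probability at least $c/3$.

Given all the information, the missing choices are still independent, and an output tree contains at most one of the three possible cherries of each fork. The number of missed splits thus stochastically dominates the number of errors made by the Bayes rules. The latter is a sum of independent indicators, one for each quick fork, with means bounded below. Lemma 13 and the binomial tail bound complete the proof. □

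**Proof of Theorem 5** Realize all the $T_n$ as restrictions of the infinite coalescent. Leaves in the same block at time $t$ are within distance $2\theta t^\alpha$. By Property 3, almost surely $O(r^{-1/\alpha})$ leaves suffice to come within distance $r$ of every leaf, uniformly in $n$. The diameter of $T_n$ lies between that of $T_2$ and that of the infinite tree. Hence, for large $\Gamma$, the event
$$\Omega=\{T_n\text{ is }\Gamma\text{-regular with diameter in }[1/\Gamma,\ \Gamma-\theta]\}$$
has probability at least $1-\varepsilon/4$ for every $n$.

*Upper bounds.* Every nontrivial split is induced by one of the edges $e_k$. On $\Omega$ we apply Theorems 2 and 4 to $e=e_k$, conditionally on the tree.

If $\xi>\tau$, then $h_e\ge\theta n^{-\alpha}$ and $\ell_e\ge(1-2^{-\alpha})h_e$. The choice $h=h_e$ is admissible, and $Lh\ge\theta\log^3n$. Both methods then miss $e$ with probability at most $Cn^{-3}$.

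If $\xi\le\tau$, the choice $h=\theta(2\tau)^\alpha$ is admissible, and
$$\ell_e\ge\frac{\alpha h\xi}{2\tau},\qquad U\subseteq U',\qquad\frac gh=\left(\frac{t^+}{2\tau}\right)^\alpha\le R.$$
In this case we use $\min(1,z)\le z^b$, valid for $0<b\le1$, to lower the powers of $|U|$. All the functions $\varphi_i$ below are restricted to $[0,\tau]$.

Apart from the term $Cn^{-3}$, Theorem 2 bounds the probability that NJ misses $e$ by $C|U'|^{1/2}\varphi_1(\xi)$, where
$$\varphi_1(x)=\exp(-cLhx^2/\tau^2),\qquad\int\varphi_1\le\frac{C\tau^{1-\alpha/2}}{\sqrt L}.$$
Lemma 12, the Cauchy-Schwarz inequality and (A.15) give
$$E\left[|U'|^{1/2}\varphi_1(\xi)\right]\le\frac{Ck}{\sqrt L}E\left[\sigma^{1/2}\tau^{1-\alpha/2}\right]\le C\left(\frac nk\right)^{1/2}\frac{k^{\alpha/2}}{\sqrt L}.$$
The sum over $k$ is at most $C\mathcal A_n$.

For the nearest-outgroup method, note that $e^{-cz/R}\le CR^{3/4}(1+z)^{-3/4}$ for $z\ge0$. Apart from $Cn^{-3}$, the bound of Theorem 4 can thus be replaced by
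$$C|U'|^{1/2}\varphi_2(\xi)+C|U'|^{1/4}R^{3/4}\varphi_3(\xi),$$
where $\varphi_2(x)=\exp(-cLhx/\tau)$ and $\varphi_3(x)=(1+Lx^2/\tau^2)^{-3/4}$. Their integrals are at most $C\tau^{1-\alpha}/L$ and $C\tau/\sqrt L$. By Lemma 12, Hölder's inequality and (A.15), the expectation is at most
$$\frac{Ck}{L}E\left[\sigma^{1/2}\tau^{1-\alpha}\right]+\frac{Ck}{\sqrt L}E\left[\sigma^{1/4}\tau\right]\le C\left(\frac nk\right)^{1/2}\frac{k^\alpha}{L}+\frac{C}{\sqrt L}\left(\frac nk\right)^{1/4}.$$
The sum over $k$ is at most $C\mathcal B_n$.

If $M$ is the number of missed splits, we have shown that $E[M;\Omega]$ is at most $C\mathcal A_n+Cn^{-2}$ for NJ, and at most $C\mathcal B_n+Cn^{-2}$ for the nearest-outgroup method. Since $M$ is an integer, Markov's inequality gives both upper bounds.

*Lower bounds.* For NJ take $\zeta=1/(2\sqrt{Lh_0})$. Then $\zeta\to0$, and $n\zeta$ is a constant multiple of $\mathcal A_n$. By (A.16), every quick fork is weak at scale $h_0$, and we have $(\log^2n)/L\le h_0\le1/\log n$. On $\Omega$, tops on opposite sides of the root are at distance at least $1/\Gamma-2h_0\ge1/(2\Gamma)$. Lemma 13 and Theorem 3 give the lower bound in (i).

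For (ii) take $\zeta=\frac12\max(1/(Lh_0),\ 1/\sqrt L)$. Then $\zeta\to0$ and $n\zeta\ge c\mathcal B_n$, so Lemma 14 applies. □

**Proof of Corollary 6** We have $\mathcal A_n=(n^{2+\alpha}/L)^{1/2}$. Also $\mathcal B_n\to0$ if $L/n^2\to\infty$, and $\mathcal B_n\to\infty$ if $L/n^2\to0$. For $L\ge n^\alpha\log^3n$, parts (i) and (ii) and the first half of (iii) now follow from Theorem 5. A method may ignore sites, so the failure of every method at $L=\lceil n^\alpha\log^3n\rceil$ covers shorter sequences in (i) and (ii).

Finally, suppose that $L=O(n^\alpha)$ and that some method has $M/n\to0$ in probability. By supplying extra sites we may assume that $L\to\infty$. Choose $\zeta\to0$ so slowly that $n\zeta\to\infty$ and $M/(n\zeta)\to0$ in probability. Then $2h_0\zeta\le1/L$ for large $n$, which contradicts Lemma 14. □

### A.1 Standard Probability Results

**Property 1** (Bernstein's inequality [21].) Let $X$ be a sum of independent centered variables, each at most $b$ in absolute value, with $\operatorname{Var}X\le v$. Then for every $u>0$,
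$$P\left(|X|>\sqrt{2vu}+bu\right)\le2e^{-u}.$$

**Property 2** Let $X_t$ be a counting process with bounded rate and integrated rate $\Lambda_t$. Then
$$P(X_t\le a/2,\ \Lambda_t\ge a)\le e^{-a/8}.$$
This is Markov's inequality applied to the martingale $2^{-X_t}e^{\Lambda_t/2}$.

**Property 3** (Kingman's coalescent [15, 22].) The $n$-coalescents are the restrictions of one coalescent on the positive integers. Almost surely, its number of blocks $N_\infty(t)$ is finite for every $t>0$, eventually equals 1, and satisfies $tN_\infty(t)\to2$ as $t\to0$. Starting from $N$ blocks, list the two sides of the final merger in random order. The first side is a given set of $j$ blocks, $1\le j\le N-1$, with probability $\left[(N-1)\binom Nj\right]^{-1}$.
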